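# Feedback symmetrizable systems

Claude

*Autonomous unpublished manuscript*

**Abstract.** A constant change of input and output coordinates rarely makes a multivariable system symmetric. We show that feedback does. Every controllable, right-invertible linear system admits a real state feedback and input gain under which its transfer function is symmetric and non-singular, and the closed-loop poles can still be assigned arbitrarily. When only the output is measured, a square invertible plant of order $n$, none of whose poles is a zero, admits a controller of order $n$ that makes the loop gain symmetric and assigns the closed-loop poles arbitrarily away from the poles and zeros of the plant. For almost all $m\times m$ plants and pole locations, no non-singular controller of order below $n-(m+1)/2$ does this. We also characterize the square invertible plants that state feedback turns into minimal stable relaxation systems. Finally, square control-affine systems with a generic linearization are shown to be locally feedback equivalent to stable gradient systems with a possibly indefinite metric.

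## 1. Introduction

A square system is called symmetric, or reciprocal, when its transfer function satisfies
$$\Sigma_e H^\top(s)=H(s)\Sigma_e \tag{1}$$
for a diagonal matrix $\Sigma_e$ with entries $\pm1$. Reciprocity is common in electrical, mechanical and thermal models. It gives the state equations a gradient structure [2], [3], and it leads to closed-form solutions of some optimal control problems [4].

To make these benefits available for other systems, Taghavian and Sjölund [1] asked when a constant similarity $K^{-1}G(s)K$ makes a plant $G$ symmetric. They characterized these *symmetrizable* systems and found them to be exceptional.

In this paper, we replace similarity by feedback. Consider the plant
$$\dot x=Ax+Bu,\qquad y=Cx+Du, \tag{2}$$
with $n\ge1$ states, $m$ inputs, $p$ outputs and transfer function $G$. The control law
$$u=Fx+Kv,\qquad K\in\mathbb R^{m\times p}, \tag{3}$$
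produces the closed loop
$$H(s)=(C+DF)(sI-A-BF)^{-1}BK+DK. \tag{4}$$
Our main result is that **every controllable, right-invertible plant can be made symmetric and non-singular by (3), with any prescribed characteristic polynomial.** Thus, for right-invertible plants, Wonham's pole assignment theorem [5] remains true when the closed loop is required to be reciprocal. No assumption is made on the zeros, their multiplicities or the relative degree.

There is little room for such a result. For $p=m$, the pair $(F,K)$ has $nm+m^2$ entries. Symmetry imposes $n(m-1)+m(m-1)/2$ conditions, and the poles impose $n$ more. Only $m(m+1)/2$ parameters remain, however large $n$ is, and the nonlinear equations must be solved over the reals. We also prove a counterpart for output feedback, with a controller order that is generically optimal to within $(m+1)/2$.

The closest earlier results on symmetric pole assignment [6], [7] start with a symmetric plant and preserve its symmetry by a symmetric output gain. Decoupling [8] does create symmetry, but it is not always possible, and it can conflict with stability. Our results on relaxation and gradient systems are analogous to feedback passivation [9]. To our knowledge, symmetrization of general plants together with pole assignment has not been established before.

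Section 2 fixes the notation, and Section 3 proves the key lemma on symmetric systems. State feedback is treated in Section 4 and output feedback in Section 5. Examples follow in Section 6, and Section 7 concludes.

## 2. Notation and preliminaries

Matrices and polynomials are real unless stated otherwise. We write $\mathcal P_\nu$ for the space of polynomials of degree at most $\nu$, and $\oplus$ for the direct sum. A rational matrix is *regular* at a point, possibly $\infty$, if it has no pole there. It is *non-singular* if it is square and its determinant is not identically zero. Its *order* is its McMillan degree. If it is proper, its *pole polynomial* is the characteristic polynomial of a minimal realization. The proper part $[Y]$ of $Y$ is obtained by deleting the positive powers from its expansion at infinity.

The following description of state feedback is read off from the Brunovský form.

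**Proposition 1** ([10]). *Let $p=m$, and let $(A,B)$ be controllable with controllability indices $\kappa_j\ge0$, where $\sum_j\kappa_j=n$. Let $\mathcal M$ be the space of $m\times m$ polynomial matrices whose $j$th column has degree at most $\kappa_j$. There is an $N\in\mathcal M$ such that the laws (3) with invertible $K$ correspond bijectively to the matrices $M\in\mathcal M$ with $\deg\det M=n$, and*
$$H=NM^{-1},\qquad \det(sI-A-BF)\propto\det M .$$
*The closed loop is minimal if and only if $N$ and $M$ are right coprime.*

We denote the matrix corresponding to $F=0$, $K=I$ by $M_0$. When $G$ is non-singular, the roots of $\det N$ are the *zeros* of the plant. They are *semisimple* if all finite poles of $N^{-1}$ are simple.

To treat $\infty$ like any other point, we fix $s_0\in\mathbb R$ and put
$$\hat Y(t)=Y(s_0+1/t). \tag{5}$$
This preserves symmetry and order. For a polynomial $\chi$ of degree $k$ and for $M\in\mathcal M$, we put
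$$\tilde\chi=t^k\hat\chi,\qquad \tilde M=\hat M\operatorname{diag}(t^{\kappa_1},\dots,t^{\kappa_m}).$$
The map $M\mapsto\tilde M$ is a bijection of $\mathcal M$, and $\det\tilde M=t^n\det\hat M$.

## 3. Symmetric systems

From now on, *symmetric* means (1) with $\Sigma_e=I$. Any other signature matrix is obtained in (4) by replacing $K$ with $K\Sigma_e$. We need the classical realization theorem of [2] without the assumption of observability.

**Proposition 2.** *Let $(Z,E)$ be controllable. Then $C(sI-Z)^{-1}E$ is symmetric if and only if $C=E^\top X$ for a matrix $X$ such that $X$ and $XZ$ are symmetric. This $X$ is unique, and it is invertible if and only if the realization is minimal.*

*Proof.* Sufficiency is immediate. Conversely, suppose all $CZ^kE$ are symmetric, and set
$$\Big\langle \sum_iZ^iEu_i,\ \sum_jZ^jEv_j\Big\rangle=\sum_{i,j}u_i^\top CZ^{i+j}Ev_j .$$
The right side depends on $(v_j)$ only through $\sum_jZ^jEv_j$, and it is symmetric in $(u_i)$ and $(v_j)$. By controllability it defines a symmetric bilinear form on the state space, whose matrix is the required $X$. The remaining claims follow from $XZ^kE=(CZ^k)^\top$. ∎

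A *stable relaxation system* has a transfer function $D+\sum_kR_k/(s+p_k)$ with $p_k>0$ and $D,R_k\succeq0$. The two Foster forms of an RC network give the following test.

**Proposition 3** ([11]). *A non-singular rational matrix $H$ is a stable relaxation system if and only if*
$$H^{-1}(s)=W_0+\sum_k\frac{s}{1+\tau_ks}\,W_k,\qquad W_0\succ0,\quad W_k\succeq0,\quad \tau_k\ge0 .$$

By Proposition 1, feedback cannot change the factor $N$ in $H^{-1}=MN^{-1}$. We therefore consider the finite-dimensional linear space
$$\mathcal W(N)=\{W:\ W \text{ is proper and symmetric, and } WN \text{ is polynomial}\}.$$
The next lemma is the core of the paper.

**Lemma 1.** *Let $N$ be a non-singular $m\times m$ polynomial matrix, and let $\nu=\deg\det N$. Define*
$$\Phi_N:\mathcal W(N)\to\mathcal P_\nu,\qquad \Phi_N(W)=\det(WN).$$
*For every non-zero $\chi\in\mathcal P_\nu$ there is a $W\in\mathcal W(N)$ such that $\Phi_N(W)$ is a non-zero constant multiple of $\chi$ and the derivative of $\Phi_N$ at $W$ is onto.*

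For $N=sI$, the lemma gives a symmetric pencil with prescribed determinant, as does the symmetric decomposition [12] used in [1]. The proof borrows three ideas: generic triangularization of polynomial matrices [13], Fiedler's arrow matrices [14], and the use of a submersion at a degenerate point, as in Wang's pole placement theorem [15].

*Proof.* Let $N=U_1\Psi U_2$ be the Smith form. Here $U_1,U_2$ are unimodular, and $\Psi=\operatorname{diag}(\psi_1,\dots,\psi_m)$ with $\psi_j\mid\psi_{j+1}$. Put $d_j=\deg\psi_j$, so that $\sum_jd_j=\nu$.

*Step 1: a triangular factorization.* Choose a real invertible $\Gamma$ such that no leading principal minor of $\Gamma U_1$ vanishes at a root of $\psi_m$. This is possible because each of these finitely many values is a non-zero polynomial in the entries of $\Gamma$. Gaussian elimination gives $\Gamma U_1=L'U'$, where $L'$ is unit lower triangular, $U'$ is upper triangular, and both are regular at the roots of $\psi_m$.

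Let $L$ be a unit lower triangular polynomial matrix congruent to $L'$ modulo $\psi_m$. Then $L^{-1}\Gamma U_1$ is unimodular, and its entries below the diagonal are divisible by $\psi_m$. Since $\psi_i\mid\psi_j$ for $i\le j$, the matrix $\Psi^{-1}L^{-1}\Gamma U_1\Psi$ is polynomial, and hence unimodular. Therefore
$$\Gamma N=L\Psi U,\qquad U\text{ unimodular}. \tag{6}$$

*Step 2: the lemma for $\Psi$.* Choose disjoint open real intervals $I_1,\dots,I_{m-1}$ containing no root of $\chi\psi_m$. For $j<m$, let $a_j$ be monic of degree $d_j$, with $d_j$ distinct roots in $I_j$. Put
$$a=\prod_{j<m}a_j,\qquad h_j=\frac{\psi_m}{\psi_j}\,\frac a{a_j}.$$
Given signs $\sigma_j=\pm1$ and polynomials $b_j$, $g$ with $\deg b_j<d_j$ and $\deg g\le d_m$, define $V$ by
$$V_{jj}=\frac{\sigma_ja_j}{\psi_j},\qquad V_{jm}=V_{mj}=\frac{b_j}{\psi_j}\quad(j<m),\qquad V_{mm}=\frac g{\psi_m},$$
with all other entries zero. Then $V\in\mathcal W(\Psi)$, and a Schur complement gives
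$$\det(V\Psi)=\Big(\prod_{j<m}\sigma_j\Big)\Big(ga-\sum_{j<m}\sigma_jh_jb_j^2\Big). \tag{7}$$

Neither $\chi$ nor $h_j$ vanishes on $I_j$, so we can choose $\sigma_j$ with $-\sigma_j\chi/h_j>0$ there. Let $b_j$ interpolate $\sqrt{-\sigma_j\chi/h_j}$ at the roots of $a_j$, with $b_j=0$ if $d_j=0$. The polynomial $\chi+\sum_j\sigma_jh_jb_j^2$ has degree at most $\nu$. It vanishes at the $\nu-d_m$ distinct roots of $a$, because $a_j\mid h_k$ for $k\neq j$. It therefore equals $ga$ for some $g$ of degree at most $d_m$. The resulting matrix $V_0$ satisfies $\det(V_0\Psi)=\pm\chi$.

Up to sign, the derivative of (7) with respect to $g$ and the $b_j$ is
$$(\delta g,\delta b_1,\dots,\delta b_{m-1})\mapsto a\,\delta g-2\sum_{j<m}\sigma_jh_jb_j\,\delta b_j .$$
If this expression vanishes, evaluation at the roots of $a_j$ gives $\delta b_j=0$, and then $\delta g=0$. The domain has dimension $\nu+1$, so the derivative maps onto $\mathcal P_\nu$.

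*Step 3: from $\Psi$ to $N$.* Put $\Delta=\operatorname{diag}(\varepsilon,\varepsilon^2,\dots,\varepsilon^m)$ and $L_\varepsilon=\Delta L\Delta^{-1}$. The entries of $L_\varepsilon$ are $\varepsilon^{i-j}L_{ij}$. Thus $L_\varepsilon$ and $L_\varepsilon^{-1}$ are polynomial in $(s,\varepsilon)$, and both equal $I$ at $\varepsilon=0$. For $V\in\mathcal W(\Psi)$, define
$$Y_\varepsilon(V)=\big[L_\varepsilon^{-\top}VL_\varepsilon^{-1}\big].$$
This matrix is proper and symmetric. It differs from $L_\varepsilon^{-\top}VL_\varepsilon^{-1}$ by a polynomial matrix, so $Y_\varepsilon(V)L_\varepsilon\Psi$ is polynomial. Hence
$$\varphi(\varepsilon,V)=\det\big(Y_\varepsilon(V)L_\varepsilon\Psi\big)$$
defines a polynomial map $\mathbb R\times\mathcal W(\Psi)\to\mathcal P_\nu$, with $\varphi(0,V)=\det(V\Psi)$. By Step 2 and the implicit function theorem, for small $\varepsilon\neq0$ there is a $V$ near $V_0$ at which $\varphi(\varepsilon,V)=\pm\chi$ and $\partial_V\varphi$ is onto.

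Fix such an $\varepsilon$, and consider the linear map
$$V\mapsto W=(\Delta\Gamma)^\top Y_\varepsilon(V)\,\Delta\Gamma .$$
By (6), $WN=(\Delta\Gamma)^\top Y_\varepsilon(V)L_\varepsilon\Psi\,\Delta U$. So $W\in\mathcal W(N)$, and $\Phi_N(W)=c\,\varphi(\varepsilon,V)$ with $c\ne0$ independent of $V$. Both claims follow, the second by the chain rule. ∎

## 4. Feedback symmetrizable systems

We now introduce the class of systems to be studied.

**Definition 1.** The system (2) is *feedback symmetrizable* if some law (3) makes the transfer function (4) symmetric and non-singular.

Non-singularity excludes solutions that disconnect channels, such as $K=0$.

**Theorem 1.** *The following statements are equivalent.*

1. *The pair $(A,B)$ is controllable, and $G$ is right-invertible, that is, of rank $p$.*
2. *For every monic real polynomial $\chi$ of degree $n$ there are real $F$ and $K$ such that*
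$$\det(sI-A-BF)=\chi(s),\qquad H=H^\top,\qquad \det H\not\equiv0 .$$

*Proof.* Assume 2. Uncontrollable modes cannot be moved by feedback, so there are none. Moreover,
$$H=G\,\big(I-F(sI-A)^{-1}B\big)^{-1}K, \tag{8}$$
so $G$ has rank $p$.

Assume 1. We first reduce to $p=m$. By Heymann's lemma [10], there are $F_0$ and a vector $b$ such that $(A+BF_0,Bb)$ is controllable. Hence the matrices $K_0\in\mathbb R^{m\times p}$ for which $(A+BF_0,BK_0)$ is controllable form a non-empty Zariski open set. By (8), so do those for which $(F_0,K_0)$ gives a non-singular closed loop. Any $K_0$ in both sets yields a square plant satisfying 1. A composition of two laws (3) is again of that form, so we may assume $p=m$.

The matrix $N$ of Proposition 1 is now non-singular. Choose $s_0$ in (5) with $\det N(s_0)\ne0$, so that $\deg\det\tilde N=n$. Lemma 1 gives $W\in\mathcal W(\tilde N)$ with $\det(W\tilde N)=c\tilde\chi$ and $c\neq0$. Since $W$ is proper, the polynomial matrix $W\tilde N$ belongs to $\mathcal M$. Write it as $\tilde M$. Then $\det M=c\chi$ has degree $n$, so $M$ corresponds to a law (3) that assigns $\chi$. Its closed loop satisfies $\hat H=\tilde N\tilde M^{-1}=W^{-1}$, which is symmetric and non-singular. ∎

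**Remark 1.** Apply Theorem 1 to the controllable part of an arbitrary plant. It follows that the plant is feedback symmetrizable if and only if it is right-invertible. The closed loop can also be made internally stable if and only if, in addition, $(A,B)$ is stabilizable.

**Remark 2.** Let $p=m$, and suppose that no root of $\chi$ is a zero of the plant. Then the closed loop is minimal by Proposition 1, so its state equations have the symmetry of Proposition 2 with invertible $X$.

If $s=0$ is neither a zero nor a root of $\chi$, replacing $K$ by $KH(0)^{-1}$ gives a closed loop with unit steady-state gain. This closed loop is symmetrizable in the sense of [1]. Indeed, write $H(0)=S\Sigma_eS^\top$. Then $S^{-1}HH(0)^{-1}S=S^{-1}HS^{-\top}\Sigma_e$ satisfies (1).

**Remark 3.** The input gain cannot be omitted, even if a similarity is allowed afterwards. Let the rows of a $3\times3$ plant be $e_2^\top/s$, $e_3^\top/s^2$ and $e_1^\top/s^3$, and take $K=I$. If $H$ were symmetrizable, $HQ$ would be symmetric for an invertible symmetric $Q$. Comparing orders at infinity in (8) gives $Q_{22}=Q_{23}=Q_{33}=0$, which makes $Q$ singular.

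The zeros are no obstacle to symmetry. They do decide whether the closed loop can be of relaxation type.

**Theorem 2.** *Let $(A,B)$ be controllable and $G$ non-singular. There is a law (3), with invertible $K$, whose closed loop is a minimal stable relaxation system if and only if*

1. *the zeros of the plant are real, negative and semisimple, and*
2. *$G^{-1}(s)/s$ is proper.*

*In that case one can also achieve $H(0)=I$.*

*Proof.* Suppose $H=NM^{-1}$ is such a closed loop. By coprimeness, $N^{-1}=Y_1H^{-1}+Y_2$ for polynomial matrices $Y_1,Y_2$. Also $G^{-1}=(M_0M^{-1})H^{-1}$, and $M_0M^{-1}$ is proper. Both conditions now follow from Proposition 3.

Conversely, take $s_0=0$ in (5). Then $\deg\det\tilde N=n$, and the distinct roots of $\det\tilde N$ are numbers $-\tau_k\le0$. The poles of $\tilde N^{-1}$ at these points are simple. For $\tau_k>0$ this is condition 1. At $t=0$ it follows from condition 2, because $\tilde N^{-1}=\tilde M_0^{-1}\hat G^{-1}$ and $\tilde M_0(0)$ is invertible.

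Let $W_k$ be the orthogonal projector onto $\ker\tilde N(-\tau_k)^\top$. Since the poles are simple, $\sum_k\operatorname{rank}W_k=n$. Define $H$ by
$$H^{-1}(s)=I+\sum_k\frac s{1+\tau_ks}\,W_k . \tag{9}$$
By Proposition 3, this is a stable relaxation system, and its order is $n$. The matrix $\hat H^{-1}=I+\sum_kW_k/(t+\tau_k)$ lies in $\mathcal W(\tilde N)$. Hence $H=NM^{-1}$ for some $M\in\mathcal M$. As $H$ is proper of order $n$, we have $\deg\det M=n$. Proposition 1 supplies the feedback, and the closed loop is minimal. ∎

Theorem 1 also has a nonlinear consequence. A *gradient system* [16] has the form
$$X(x)\dot x=-\nabla\phi(x)+\frac{\partial h}{\partial x}(x)^\top v,\qquad y=h(x), \tag{10}$$
where the metric $X(x)$ is symmetric and invertible, but possibly indefinite.

**Corollary 1.** *Let $\dot x=f(x)+g(x)u$, $y=h(x)$ be smooth, with $m$ inputs, $m$ outputs, $f(0)=0$ and $h(0)=0$. Suppose that its linearization at $0$ is controllable, has invertible $CB$, and has distinct non-zero zeros. Let $\chi$ be monic of degree $n$, with no root at these zeros. Then a smooth feedback $u=\alpha(x)+\beta(x)v$, with $\alpha(0)=0$ and $\beta$ invertible, gives a system (10) near $0$ whose linearization has characteristic polynomial $\chi$. In particular, the origin can be made locally exponentially stable.*

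*Proof.* Take local coordinates $x=(z,y)$, and use $w=\dot y$ as the input. The system becomes
$$\dot z=\zeta(z,y)+P(z,y)w,\qquad \dot y=w .$$
The eigenvalues of $A_0=\partial_z\zeta(0)$ are the zeros, so $A_0$ is invertible. After shifting $z$ by a function of $y$, we may assume $\zeta(0,y)=0$. Thus $\zeta=\Theta(z,y)z$ for a smooth $\Theta$ with $\Theta(0)=A_0$.

By Theorem 1, Remark 2 and Proposition 2, a linear feedback brings the linearization to the form
$$X_0\dot x=-S_0x+[0\ \ I]^\top v,$$
with characteristic polynomial $\chi$. Here $X_0$ and $S_0$ are symmetric, and $X_0$ is invertible. The first block row of $X_0$ annihilates the input directions, so it equals $\gamma_0[I\ \ {-P(0)}]$ for some $\gamma_0$. Using symmetry and $\dot z-P(0)\dot y=A_0z$, we obtain
$$X_0=[I\ \ {-P(0)}]^\top\gamma_0[I\ \ {-P(0)}]+(0\oplus X_2),\qquad S_0=(-\gamma_0A_0)\oplus S_2 .$$
The matrices $\gamma_0$, $\gamma_0A_0$, $X_2$ and $S_2$ are symmetric, and $\gamma_0$ and $X_2$ are invertible.

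For small $y$, the matrix $\Theta(0,y)$ has distinct eigenvalues. The symmetric matrices $\gamma$ with $\gamma\Theta(0,y)$ symmetric therefore form a space of constant dimension $n-m$. Extend $\gamma_0$ to a smooth family $\gamma_0(y)$ of such matrices, and set
$$\phi=-\tfrac12z^\top\gamma_0(y)\Theta(0,y)z+\tfrac12y^\top S_2y .$$
The error $e=-\nabla_z\phi-\gamma_0(y)\zeta$ vanishes to second order in $z$. Since $z=\Theta^{-1}\zeta$, we can write $e_i=\sum_{j,k}e_{ijk}\zeta_j\zeta_k$ with smooth coefficients $e_{ijk}=e_{ikj}$. We absorb this error into the metric (compare [17]) by putting
$$\gamma_{ij}=\gamma_0(y)_{ij}+\sum_k(e_{ijk}+e_{jik}-e_{kij})\zeta_k .$$
Then $\gamma$ is symmetric and $\gamma\zeta=-\nabla_z\phi$. Consequently (10) holds with
$$X=[I\ \ {-P}]^\top\gamma[I\ \ {-P}]+(0\oplus X_2),\qquad w=X_2^{-1}\big(P^\top\gamma\zeta-\nabla_y\phi+v\big).$$
Finally, $X(0)=X_0$, $\nabla\phi(0)=0$ and $\nabla^2\phi(0)=S_0$, so the linearization is the chosen one. ∎

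## 5. Symmetrizability by output feedback

In this section, $G$ is non-singular of order $n$, and only its output is measured. We use the law $u=R(s)(r-y)$, with a proper controller $R$ of order $q$. The loop is required to be well posed, meaning that $I+G(\infty)R(\infty)$ is invertible. The loop gain $GR$ is symmetric exactly when the map $T=I-(I+GR)^{-1}$ from $r$ to $y$ is symmetric.

Consider the closed-loop matrix
$$\mathcal T=\begin{bmatrix}I&G\\-R&I\end{bmatrix}^{-1}=\begin{bmatrix}I-T&-(I-T)G\\ G^{-1}T&G^{-1}(I-T)G\end{bmatrix}. \tag{11}$$
Inversion preserves order, so $\mathcal T$ has order $n+q$. Its pole polynomial is therefore the characteristic polynomial of the loop formed from minimal realizations of $G$ and $R$.

Let $\Lambda\subset\mathbb C\cup\{\infty\}$ consist of the poles of $G$ and of $G^{-1}$. By (11), *outside $\Lambda$ the matrices $\mathcal T$ and $T$ have the same poles, with the same multiplicities.* Indeed, $I-T$ is a block of $\mathcal T$, and $\mathcal T=Y_0+Y_1TY_2$ with $Y_0,Y_1,Y_2$ regular outside $\Lambda$.

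**Theorem 3.** *Suppose that $G$ and $G^{-1}$ have no common pole. For every monic real $\chi$ of degree $2n$ with no root in $\Lambda$, there is a real, proper, non-singular controller $R$ of order $n$ such that the loop is well posed, $GR$ is symmetric, and the closed-loop characteristic polynomial is $\chi$.*

The proof constructs $T$ from a symmetric Loewner pencil (compare [18]) and assigns its poles by Lemma 1.

*Proof.* Choose $s_0\notin\Lambda$ in (5) with $\chi(s_0)\ne0$. Take minimal realizations, both of order $n$,
$$\hat G^{-1}=D_0+C_0(tI-Z_0)^{-1}E_0,\qquad \hat G^\top=D_1+C_1(tI-Z_1)^{-1}E_1 .$$
The spectra of $Z_0$ and $Z_1$ are disjoint. Also, $Z_1$ is invertible because $G$ is proper. Let $Y$ solve the Sylvester equation $Z_0Y-YZ_1^\top=-E_0E_1^\top$, and put
$$Z=Z_0\oplus Z_1,\qquad E=\begin{bmatrix}E_0\\E_1\end{bmatrix},\qquad E_*=\begin{bmatrix}0\\E_1\end{bmatrix},\qquad Q_*=\begin{bmatrix}0&Y\\Y^\top&0\end{bmatrix}.$$
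Then $(Z,E)$ is controllable, and $ZQ_*+EE_*^\top$ is symmetric. The polynomial $\tilde\chi$ has degree $2n$, and it vanishes neither at $0$ nor on the spectrum of $Z$.

*Step 1: applying Lemma 1.* Let $N$ be the denominator in a right coprime polynomial factorization of $(tI-Z)^{-1}E$, so that $\det N\propto\det(tI-Z)$. The strictly proper rows $w$ with $wN$ polynomial form a space of dimension $\deg\det N=2n$. By controllability, they are exactly the rows $c(tI-Z)^{-1}E$ with constant $c$. Proposition 2 therefore parametrizes $\mathcal W(N)$ linearly as
$$W=W_\infty+E^\top X(tI-Z)^{-1}E,\qquad W_\infty,\ X,\ XZ\ \text{ symmetric}.$$

Take the $W$ that Lemma 1 provides for $\tilde\chi$. Then $\det W\propto\tilde\chi/\det(tI-Z)$, a reduced fraction whose numerator and denominator have degree $2n$. Hence $W_\infty$ is invertible and the realization is minimal, so $X$ is invertible as well. Near this $W$ we can use the coordinates $J=W_\infty^{-1}$ and $Q=X^{-1}$. Their only constraints are that $J$, $Q$ and $ZQ$ be symmetric.

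*Step 2: interpolation.* For a real parameter $\lambda$, define
$$Q_\lambda=Q+\lambda Q_*,\qquad P_\lambda=EJ-\lambda E_*,$$
$$\Pi_\lambda(t)=(tI-Z)Q_\lambda+EP_\lambda^\top,\qquad T_\lambda=J-P_\lambda^\top\Pi_\lambda^{-1}P_\lambda .$$
The pencil $\Pi_\lambda$ is symmetric, and hence so is $T_\lambda$. Direct multiplication gives
$$ET_\lambda-\lambda E_*=(tI-Z)\,Q_\lambda\Pi_\lambda^{-1}P_\lambda . \tag{12}$$

At $\lambda=0$ we have $T_0=W^{-1}$ by the matrix inversion lemma. Moreover,
$$\det\Pi_0/\det Q=\det(tI-Z+EJE^\top X)$$
is the monic normalization of $\Phi_N(W)$. By Lemma 1, this is a submersion from the pairs $(Q,J)$ to the monic polynomials of degree $2n$, at the chosen point. The implicit function theorem gives $Q$ and $J$, depending continuously on small $\lambda$, such that $\det\Pi_\lambda\propto\tilde\chi$.

The displayed realization of $T_\lambda$ is minimal at $\lambda=0$, and thus for small $\lambda$. So $T_\lambda$ has pole polynomial proportional to $\tilde\chi$. It is non-singular because $J$ is invertible.

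*Step 3: well-posedness.* We show that $\lambda I-T_\lambda(0)$ is invertible for small $\lambda\ne0$. Let $T_0(0)v=0$, and put $x=\Pi_0(0)^{-1}EJv$, with $Q$ and $J$ taken at $\lambda=0$. The formula for $T_0$ gives $v=E^\top x$. Then $\Pi_0(0)x=EJE^\top x$ gives $ZQx=0$, that is, $Z^\top x=0$. Since $Z_1$ is invertible, $x^\top E_*=0$.

Multiplying (12) at $t=0$ by $x^\top$ now gives $v^\top T_\lambda(0)=0$. So the real symmetric matrix $T_\lambda(0)$ vanishes on $\ker T_0(0)$. On the orthogonal complement it tends to an invertible matrix as $\lambda\to0$. Its non-zero eigenvalues therefore stay away from $0$, which proves the claim.

*Step 4: the controller.* Fix a small $\lambda\neq0$, and define $T$ by $\hat T=T_\lambda/\lambda$. Then $T$ is proper, symmetric and non-singular, with pole polynomial $\chi$. By Step 3, $I-T(\infty)$ is invertible.

The first block row of (12) shows that $G^{-1}T$ is regular at the poles of $G^{-1}$. The second shows that $G^\top(I-T)$ is regular at the poles of $G$, and so is its transpose $(I-T)G$. Put
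$$R=G^{-1}T(I-T)^{-1}.$$
This controller is proper and non-singular. The loop is well posed, and $GR=(I-T)^{-1}-I$ is symmetric.

At each point of $\Lambda$, one of $G$ and $G^{-1}$ is regular. Since $G^{-1}(I-T)G=I-(G^{-1}T)G$, all four blocks in (11) are regular on $\Lambda$. Thus $\mathcal T$ has pole polynomial $\chi$, and $n+q=2n$. ∎

**Remark 4.** The assumption on common poles cannot simply be dropped. The unstable plant
$$G(s)=\frac1{(s-1)^2+1}\begin{bmatrix}(s-1)^2-1&-2(s-1)\\2(s-1)&(s-1)^2-1\end{bmatrix}$$
satisfies $G^{-1}=G^\top$. If (11) were stable with $T$ symmetric, then $TG=(G^{-1}T)^\top$ and $(I-T)G$ would be stable, and so would their sum $G$.

Without symmetry, a controller of order $\lceil n/m\rceil-1$ assigns the poles of a generic plant [19]. The next theorem shows that symmetry removes this advantage of having several channels.

**Theorem 4.** *Let $0\le q<n-(m+1)/2$. For almost every pair consisting of an $m\times m$ plant $(A,B,C,D)$ with $n$ states and a monic $\chi$ of degree $n+q$, no non-singular controller of order $q$ makes $GR$ symmetric and assigns $\chi$.*

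*Proof.* We discard a null set and assume that the plant is minimal and $D$ is invertible. We also assume that its zeros $z_1,\dots,z_n$ and poles $p_1,\dots,p_n$ are all distinct and are not roots of $\chi$.

Let $\eta_i$ span $\ker G(z_i)^\top$, and let $\xi_i$ span the range of the residue of $G$ at $p_i$. These points and lines, together with $D$, determine $G$. Indeed, if $G_1$ and $G_2$ share them, then $G_1^{-1}G_2$ has no poles and equals $I$ at infinity.

Suppose that a controller exists, and put $d=n+q$. The matrix (11) is regular on $\Lambda$. Hence $T$ has pole polynomial $\chi$ and, using its symmetry,
$$T(z_i)\eta_i=0,\qquad (I-T(p_i))\,\xi_i=0 .$$
Put
$$k_i=\dim\ker T(z_i),\qquad e=\sum_i(k_i-1),\qquad e'=\sum_i\big(\dim\ker(I-T(p_i))-1\big).$$
We count dimensions of complex constructible sets, separately for each choice of the kernel dimensions. Both $T$ and $I-T$ are non-singular. A given $T$ therefore fixes $\chi$, leaves finitely many choices for the points $z_i,p_i$, and leaves $e+e'$ parameters for the lines. We may assume $e\ge e'$, since otherwise the argument below applies to $I-T$.

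After a substitution (5) with integer $s_0$, the matrix $T^{-1}$ is proper. It has a minimal complex realization
$$W_\infty+E^\top(tI-Z)^{-1}E,\qquad Z\in\mathbb C^{d\times d},$$
with $W_\infty$ and $Z$ symmetric [7, Proposition 2.1]. The matrix $Z$ has distinct eigenvalues $t_i=1/(z_i-s_0)$, of geometric multiplicities $k_i$.

For fixed $t_i$, the condition $\dim\ker(Z-t_iI)=k_i$ defines a manifold of codimension $k_i(k_i+1)/2$ in the symmetric matrices. Its conormal space consists of the symmetric matrices with range in $\ker(Z-t_iI)$. Distinct eigenspaces are independent, so these $n$ manifolds meet transversally. Letting the $t_i$ vary, we find that $Z$ lies in a set of codimension at least
$$\sum_i\Big(\frac{k_i(k_i+1)}2-1\Big)=\sum_i\frac{(k_i-1)(k_i+2)}2\ge 2e\ge e+e' .$$

The complex orthogonal group, of dimension $d(d-1)/2$, acts freely on these minimal realizations and does not change $T$. So $T$ depends on at most $m(m+1)/2+d(m+1)-e-e'$ parameters. Adding the lines and $D$, the attainable pairs $(G,\chi)$ lie in countably many constructible sets of dimension at most
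$$m^2+m(m+1)/2+d(m+1).$$
The space of all pairs has dimension $m^2+2nm+d$, which is larger when $q<n-(m+1)/2$. Passing from $G$ to its minimal realizations adds $n^2$ to both dimensions. The real points of a proper complex algebraic subset form a null set, which proves the theorem. ∎

## 6. Examples

We apply the results to a tank process (Section 6.1), to a plant with three unstable zeros (Section 6.2), and to an optimal control problem (Section 6.3). A $2\times2$ plant that is symmetrizable in the sense of [1] must satisfy
$$(G_{11}-G_{22})Q_{12}+G_{12}Q_{22}-G_{21}Q_{11}=0 \tag{13}$$
for an invertible symmetric $Q$.

### 6.1 The quadruple-tank process

The process of [20], also considered in [1], has the transfer function
$$G(s)=\begin{bmatrix}\dfrac{c_{11}}{1+sT_1}&\dfrac{c_{12}}{(1+sT_1)(1+sT_3)}\\[3mm]\dfrac{c_{21}}{(1+sT_2)(1+sT_4)}&\dfrac{c_{22}}{1+sT_2}\end{bmatrix},$$
with positive constants. If the four time constants are distinct, (13) forces $Q=0$, so no constant similarity symmetrizes the process. By Theorem 1, a minimal realization is feedback symmetrizable with arbitrary poles, for all values of the constants.

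The matrix $G^{-1}(s)/s$ is proper. The zeros are among the two distinct real roots of
$$(1+sT_3)(1+sT_4)=\frac{c_{12}c_{21}}{c_{11}c_{22}},$$
and a non-negative root is always a zero. By Theorem 2, the process can be made a minimal stable relaxation system, with invertible $K$, exactly when $c_{12}c_{21}<c_{11}c_{22}$.

### 6.2 A plant with unstable zeros

Let
$$A=\begin{bmatrix}0&1&0\\0&0&0\\0&0&0\end{bmatrix},\quad B=\begin{bmatrix}0&0\\1&0\\0&1\end{bmatrix},\quad C=\begin{bmatrix}3&-4&-1\\0&0&4\end{bmatrix},\quad D=\begin{bmatrix}1&1\\0&-2\end{bmatrix}.$$
Here $M_0=\operatorname{diag}(s^2,s)$ and
$$N=\begin{bmatrix}(s-1)(s-3)&s-1\\0&-2(s-2)\end{bmatrix}.$$
Equation (13) gives $Q_{12}=Q_{22}=0$, so no constant similarity symmetrizes this plant.

Its simple zeros $1,2,3$ have the output directions $(1,0)$, $(0,1)$ and $(1,1)$. Every internally stable closed loop with invertible $K$ retains them, so no such closed loop is diagonal. Nevertheless, the gains
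$$F=\begin{bmatrix}2&1&-9\\1&1&-4\end{bmatrix},\qquad K=\frac14\begin{bmatrix}2&-3\\2&-1\end{bmatrix}$$
assign $\chi=(s+1)^3$ and give the symmetric closed loop
$$H(s)=\begin{bmatrix}\dfrac{(s-1)(s^2-4s+7)}{(s+1)^3}&-\dfrac{(s-1)(s-2)}{(s+1)^2}\\[3mm]-\dfrac{(s-1)(s-2)}{(s+1)^2}&\dfrac{s-2}{2(s+1)}\end{bmatrix}.$$

### 6.3 A closed-form optimal controller

Let the plant satisfy the conditions of Theorem 2. Add a disturbance $w$ to its state equation, and take $x(0)=0$. Let $(F,K)$ realize (9), and let $X\succ0$ be the matrix of Proposition 2 for the closed loop. With $v=K^{-1}(u-Fx)$, consider the cost
$$\sup\Big\{\int_0^\infty (y^\top y+v^\top v)\,dt\ :\ \int_0^\infty w^\top Xw\,dt\le1\Big\}.$$
For a relaxation system, this cost is minimized over the stabilizing linear controllers from $y$ to $v$ by $v=-H(0)y$ [4, Theorem 2]. Since $H(0)=I$, the resulting law for the original plant is
$$u=Fx-Ky .$$
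As in [1], the weights are adapted to the plant. The admissible plants now contain a non-empty open set, namely the controllable plants with invertible $D$ and distinct negative zeros.

## 7. Conclusion

State feedback with an input gain can make every controllable, right-invertible plant symmetric, and this places no restriction on the closed-loop poles. With output feedback, a controller of the same order as the plant suffices when the plant is square and invertible and its poles, its zeros and the assigned poles form disjoint sets. For generic data, this order is within $(m+1)/2$ of the least order of a non-singular controller that does so.

The proofs of Theorems 1 and 3 use a small parameter, and they give no bound on the conditioning of the input gain or on the peak of the sensitivity function. Finding such bounds, and determining the exact least controller order, remain open.
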